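# When Does Time-dependent Streaming Data Require Growing Mini-batches? The Regularity Thresholds 1/3 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when Stochastic Gradient Descent (SGD) needs growing mini-batches to learn from a Markovian stream. The objective is smooth and strongly convex, while the gradients of the individual losses are only $h$-Hölder continuous. We show that (i) every finite ergodic chain has a critical exponent, equal to $0$, $1/3$ or $1/2$, and Polyak-Ruppert averaging of single-sample SGD is efficient for all such problems exactly when $h$ exceeds it; (ii) mini-batches of size $t^\rho$ can restore efficiency over all uniformly ergodic chains exactly when $\rho>(1-2h)/(1+2h)$; and (iii) over chains that can refresh at every step, the exact condition is $\rho>(1-3h)/(2-h)$. We also find the worst-case order of the mean squared error. The lower bounds come from explicit one-dimensional examples. The upper bounds below $h=1/2$ rest on an estimate of the information that an iterate retains about recent data.

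## 1 Introduction

Learning algorithms are often run on data that arrive as a time series. The current iterate then carries a trace of the latest observations. The next observation is correlated with these, so the next gradient is biased.

Godichon-Baggioni, Werge and Wintenberger (2023), henceforth GWW, counter this effect with mini-batches whose size $n_t$ grows like $t^\rho$. Their analysis needs neither convexity of the individual losses nor continuity of their gradients away from the minimizer. On a rapidly mixing stream with learning rate $\gamma_t$, it bounds the mean squared error by a noise term $\gamma_t/n_t$ plus a squared bias $n_t^{-2}$. It leaves open how much of this bias is real, and whether the batches have to grow at all.

For Lipschitz sample gradients they do not: averaged single-sample SGD is already efficient on rapidly mixing chains (Borkar et al., 2021; Lauand and Meyn, 2024). The classical Poisson-equation method also covers $h$-Hölder gradients (Benveniste et al., 1990; Andrieu et al., 2005). It bounds the bias by $\gamma_t^h$, which can be negligible on the scale of the central limit theorem only if $h>1/2$. The question therefore concerns rougher gradients.

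**Contributions.** We determine how far both bias bounds can be improved.

- **Worst-case rates.** We give matching upper and lower bounds for polynomial schedules. The classical bound is attained on a one-dependent stream. For chains that can refresh at every step, the true bias is polynomially smaller in both the learning rate and the batch size.
- **Critical batch growth.** We find the exact streaming rates $\rho$ for which Polyak-Ruppert averaging can be efficient.
- **A classification of finite chains.** Without mini-batches, the critical Hölder exponent is $0$ for independent data and $1/2$ when consecutive states share a bit exactly. For every other finite ergodic chain it is $1/3$.

In the table, $\eta_t=\gamma_t/n_t$ and $N$ is the number of observations.

| Setting | Bias | Critical $\rho$ | Critical batch size |
|---|---|---|---|
| Upper bound of GWW | $n_t^{-1}$ | $1$ | $N^{1/2}$ |
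| Uniformly ergodic chains | $\eta_t^{h}n_t^{-1}$ | $\frac{1-2h}{1+2h}$ | $N^{1/2-h}$ |
| Refreshing chains | $(\eta_t\sqrt{n_t})^{h/(1-h)}n_t^{-3/2}$ | $\frac{1-3h}{2-h}$ | $N^{(1-3h)/(3-4h)}$ |

**Organization.** Section 2 gives the assumptions and methods. Section 3 states the results and relates them to earlier work. Section 4 constructs the examples. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Problem Setting, Assumptions, and Methods

Let $(\xi_i)_{i\ge0}$ be a Markov chain on a standard Borel space, with kernel $P$ and invariant law $\Pi$. The goal is to minimize $F(\theta)=\int f(\theta;x)\,\Pi(dx)$ over $\mathbb R^d$. The losses need not be convex. A function of $x$ is *centered* if its $\Pi$-mean is zero.

### 2.1 Assumptions on the Objective: Convexity and Smoothness

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz. There are a point $\theta^*$, a constant $\mu>0$ and a matrix $H$ such that, for all $\theta$,
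$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2,\qquad \|\nabla F(\theta)-H(\theta-\theta^*)\|\le L\|\theta-\theta^*\|^2 .$$

The last inequality is used only for averaging.

### 2.2 Assumptions on the Gradients: Regularity and Dependence

**Assumption 2** ($h$-Hölder noise, $0<h<1$). The noise $w(\theta,x)=\nabla f(\theta;x)-\nabla F(\theta)$ is centered and satisfies
$$\|w(\theta,x)\|\le G,\qquad \|w(\theta,x)-w(\theta',x)\|\le G\|\theta-\theta'\|^h .$$

We compare two conditions on the chain.

**Assumption E** (uniform ergodicity). There are $C_P<\infty$ and $\lambda\in(0,1)$ such that $\|P^j\varphi\|_\infty\le C_P\lambda^j\|\varphi\|_\infty$ for all $j\ge0$ and all bounded centered $\varphi$.

**Assumption R** (refreshment). There are $p\in(0,1)$ and a probability measure $\nu$ such that $P(x,\cdot)\ge p\nu$ for all $x$.

Assumption R is Doeblin's condition in one step, and it implies E. Under R we generate the chain with independent Bernoulli$(p)$ coins $R_i$. The state $\xi_i$ is drawn from $\nu$ if $R_i=1$, and from the kernel $(P-p\nu)/(1-p)$ otherwise.

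A *class* consists of all problems satisfying Assumptions 1, 2 and one of E and R, with given $d$, $h$, constants, and bound on $\|\theta_0-\theta^*\|$. The law of $\xi_0$ is arbitrary. Constants $c,C>0$ may depend on the class and on the schedule.

### 2.3 Streaming Gradient Methods

With $N_t=n_1+\dots+n_t$, the Stochastic Streaming Gradient (SSG) method studied by GWW and its average (ASSG) are
$$\theta_t=\theta_{t-1}-\eta_t\sum_{i=N_{t-1}+1}^{N_t}\nabla f(\theta_{t-1};\xi_i),\qquad \bar\theta_t=\frac1{N_t}\sum_{s=1}^tn_s\theta_{s-1}. \tag{1}$$
A *schedule* is a pair of sequences with
$$\gamma_t\asymp t^{-a},\qquad n_t\asymp t^\rho,\qquad \eta_t=\gamma_t/n_t\ \text{non-increasing}, \tag{2}$$
where $a\in(1/2,1]$ and $\rho\ge0$. The choice $\gamma_t=C_\gamma n_t^\beta t^{-\alpha}$ of GWW has $a=\alpha-\rho\beta$. We write $\delta_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $\bar\delta_t=\mathbb E\|\bar\theta_t-\theta^*\|^2$.

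## 3 Convergence Analysis and Lower Bounds

Oscillations of the noise at spatial scale $\ell$ can create a bias only if the iterate, viewed at resolution $\ell$, is informative about recent data. Our main tool limits this information. Let $W_t$ consist of the states and coins of batch $t$, and let $Z$ be an independent standard Gaussian vector. Define the mutual information
$$I_t(\ell)=I(\theta_t+\ell Z;\,W_t).$$
The Gaussian perturbation is used only in the analysis.

**Lemma 1.** *Suppose Assumptions 1, 2 and R hold with $h\le2/5$. For all large $s$, all $1\le M\le s$ and all $\ell\in(0,1]$,*
$$\frac1M\sum_{t=s+1}^{s+M}I_t(\ell)\le C\Big(\gamma_s+\frac{\log(e/\ell)}M+\log\big(1+\eta_s\sqrt{n_s}\,\ell^{h-1}\big)\Big).$$

Recording data raises the entropy of the iterate. Since this entropy stays bounded, the update must remove it again by bringing distinct points together. Hölder continuity limits the speed at which it can do so.

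### 3.1 Bias Terms and Critical Streaming Rates

Put $q=h/(1-h)$, and define
$$\begin{aligned}
&\text{under E:}&& B_t=\eta_t^h\,n_t^{-1},&&\rho^*=\frac{1-2h}{1+2h},\\
&\text{under R:}&& B_t=(\eta_t\sqrt{n_t})^{q}\,n_t^{-3/2},&&\rho^*=\frac{1-3h}{2-h}.
\end{aligned}$$
For $a=1$, we have $B_t\asymp N_t^{-1/2}$ exactly when $\rho=\rho^*$. Theorems 1 and 2 hold under either assumption, with the corresponding definitions.

### 3.2 Worst-case Error of Streaming Gradients

**Theorem 1 (SSG).** *Fix $h$ and a schedule.*

*(i) If $a=1$, assume $\mu\liminf t\gamma_t>1+\rho$. Then, uniformly over the class,*
$$\delta_t\le C(\eta_t+B_t^2).$$
*In the single case of Assumption R with $h=1/3$ and $\rho=0$, this bound carries an extra factor $\log^2(et)$.*

*(ii) Take any $\mu>0$ with $\mu\gamma_t\ne1$ for all $t$. There is a problem satisfying the assumptions, with $d=1$, $F(\theta)=\mu\theta^2/2$ and a stationary one-dependent chain on sixteen states, such that*
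$$\delta_t\ge c(\eta_t+B_t^2)\quad\text{for all large }t.$$

**Sketch of proof.** Consider Assumption R with $n_t=1$, and split the noise into dyadic scales. Scale $\ell$ has amplitude $\ell^h$ and contributes at most $C\ell^h\sqrt{I_t(\ell)}$ to the bias. By Lemma 1, the main part of this contribution is
$$\sqrt{\gamma_t}\;\ell^{(3h-1)/2}\qquad\text{for }\ell\ge\gamma_t^{1/(1-h)}.$$
For $h>1/3$, the sum over scales stays below the noise level. For $h<1/3$, the smallest of these scales dominates and gives $\gamma_t^q$.

With batches, only the beginning of a batch is biased, which gives a factor $n_t^{-1}$. An exchangeability argument shows that the end of the previous batch is no more visible in the iterate than its other parts. This gives a further factor $n_t^{-1/2}$.

**Related work.** Under E, the conditional bias of a batch gradient is at most $C/n_t$, and the proof of Theorem 1 of GWW gives $\delta_t\le C(\eta_t+n_t^{-2})$. Our upper bound under E is the classical argument adapted to batches. To our knowledge, the upper bound under R and both lower bounds on the bias are new.

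For Lipschitz gradients, Huo et al. (2022) and Lauand and Meyn (2024) identify a bias of the order of the learning rate. The recent bounds of Fort et al. (2026) assume a Lipschitz conditional mean gradient. Fort et al. (2016) allow discontinuous updates under an averaged Hölder condition. Duchi et al. (2012) need no gradient regularity, but require convex losses. Ma et al. (2022) compare batching with single-sample updates through upper bounds.

**Origin of the method.** Bounding a bias by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). Asadi et al. (2018) combine such bounds across scales, and Neu et al. (2021) use auxiliary Gaussian perturbations of SGD. Our entropy balance follows the idea that erasing information has a cost (Landauer, 1961; Still et al., 2012). The factor $\ell^{3h-1}$ also appears in the proof of Onsager's energy-conservation criterion by Constantin et al. (1994), though the analogy is only formal.

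### 3.3 Efficiency of Averaged Streaming Gradients

Call a schedule *efficient* if, uniformly over each class with the given $h$ and dependence assumption,
$$\mathbb E\Big\|\sqrt{N_t}\,(\bar\theta_t-\theta^*)+\frac1{\sqrt{N_t}}\sum_{i=1}^{N_t}H^{-1}\nabla f(\theta^*;\xi_i)\Big\|\longrightarrow0. \tag{3}$$
This expansion implies the usual central limit theorem with covariance $H^{-1}\Sigma H^{-\top}$, where $\Sigma$ is the long-run covariance of the scores (Polyak and Juditsky, 1992; Fort, 2015).

**Theorem 2 (ASSG).** *If $\rho>\rho^*$, there is $a_0=a_0(h,\rho)<1$ such that every schedule with $a\in(a_0,1)$ is efficient. If $\rho\le\rho^*$, no schedule is efficient. If $\rho<\rho^*$, no schedule even gives $\bar\delta_t=O(N_t^{-1})$ uniformly over each class.*

**Choice of streaming rate.** Under R we have $\rho^*<1/2$ for every $h>0$, and $\rho^*\to1/2$ as $h\to0$. Thus $\rho=1/2$, the value used for growing batches in the simulations of GWW, is the smallest rate that suffices at every Hölder regularity. Under E, the corresponding value is $1$.

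### 3.4 The Critical Exponent of a Finite Chain

We now fix an irreducible aperiodic chain $(X_i)$ on a finite set, and write $P$ and $\Pi$ for its kernel and invariant law. The observations are $\xi_i=(X_i,U_i)$, where the $U_i$ are i.i.d. uniform on $[-\pi,\pi]$ and independent of the chain. They model additional independent noise.

Say that the chain has an *overlap* if there are non-constant $\{0,1\}$-valued functions $e,e'$ such that
$$e(x)=e'(y)\quad\text{whenever }P(x,y)>0 .$$
This is a common part of consecutive states in the sense of Gács and Körner (1973). Set
$$h^*=\begin{cases}0&\text{if all rows of }P\text{ are equal},\\ 1/2&\text{if the chain has an overlap},\\ 1/3&\text{otherwise.}\end{cases}$$

**Theorem 3 (single-sample SGD).** *Let $n_t=1$.*

*(i) If $h>h^*$, every problem satisfying Assumptions 1 and 2 has $\delta_t=O(\gamma_t)$ for $a<1$. Moreover, (3) holds for all $a<1$ sufficiently close to $1$.*

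*(ii) If $h\le h^*$, there is a one-dimensional loss satisfying Assumption 2, with $F(\theta)=\theta^2/2$, that has the following property. For every non-increasing square-summable sequence $\gamma_t\in(0,1)$ and all sufficiently large $\theta_0$, with probability at least $1/2$,*
$$\theta_t\ge c\gamma_t^{\sigma}\quad\text{for all large }t .$$
*Here $\sigma=h$ if there is an overlap, and $\sigma=h/(1-h)$ otherwise.*

In (ii) we have $\sigma\le1/2$. Hence $\sqrt t\,\bar\theta_t\to\infty$ on that event whenever $t\gamma_t\to\infty$.

**Which chains have an overlap.** Sliding windows of a time series, as used in autoregression, have one. A chain with $P(x,x)>0$ for all $x$ has none, since $e=e'$ would be constant along every transition. A reversible aperiodic chain has none, since $e$ would be constant along every transition of $P^2$.

## 4 Examples

All examples have $d=1$, a stationary chain, and
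$$f(\theta;\xi)=\theta^2/2+\int_0^\theta w(y,\xi)\,dy .$$
Put $\tau=\rho/(a+\rho)$, with $\tau=0$ in the setting of Theorem 3. Then $n_t\asymp\eta_t^{-\tau}$ and $B_t\asymp\eta_t^\sigma$, where $\sigma$ is respectively
$$\sigma_{\mathrm E}=h+\tau\qquad\text{or}\qquad\sigma_{\mathrm R}=3\tau/2+q(1-\tau/2).$$

Fix $b\in(1,2]$ and a small $c_0>0$. *Epoch $k$* consists of the times with $b^{-k-1}<\eta_t\le b^{-k}$. *Zone $k$* is the interval $[r_{k+1},r_k]$, where $r_k=c_0b^{-k\sigma}$. We place in zone $k$ a barrier that the iterate is unlikely to cross during epoch $k$. For a given $k$ we write $\eta=b^{-k}$ and $n=\eta^{-\tau}$. Sums over $k$ start at a large index $k_1$.

Two chains of the form $\xi_i=(\omega_i,\omega_i')$ will be used. In both, the $\omega_i$ are i.i.d. uniform on $\{0,\pi/2,\pi,3\pi/2\}$.

- In the *exact-copy chain*, $\omega_i'=\omega_{i-1}$.
- In the *noisy-copy chain*, $\omega_i'=\omega_{i-1}$ with probability $1/2$, and otherwise $\omega_i'$ is a fresh uniform phase.

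Both chains are one-dependent and satisfy E. The second satisfies R with $p=1/2$. The first has the overlap $e=\mathbf 1\{\omega\in\{0,\pi\}\}$, $e'=\mathbf 1\{\omega'\in\{0,\pi\}\}$.

### 4.1 A Staircase

For a chain with an overlap, take $\sigma=\sigma_{\mathrm E}$ and $\ell_k=10b^{-k}$, and set
$$w(\theta,x)=u(\theta)\big(e(x)-e'(x)\big),\qquad u(\theta)=1+\sum_k\ell_k^h\min\Big\{1,\Big(1-\frac{\theta-r_{k+1}}{\ell_k}\Big)_+\Big\}.$$
The noise telescopes, so its pushes to the left and to the right alternate. Since $u$ is non-increasing, a push to the right starts where the noise is stronger.

### 4.2 A Travelling Wave

Let $\chi_k$ be the continuous trapezoidal function that equals $1$ on the middle half $D_k$ of zone $k$ and vanishes outside the zone. For a centered profile $v$, define
$$w(\theta,\xi)=\sum_k\ell_k^h\,\chi_k(\theta)\,v(\theta/\ell_k,\xi). \tag{4}$$
On the noisy-copy chain, take $\sigma=\sigma_{\mathrm R}$, a small $\varepsilon>0$, and
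$$v(\phi,\xi)=\cos(\phi+\omega)+\sin(\phi+\omega'),\qquad \ell_k=(\eta\sqrt n/\varepsilon)^{1/(1-h)}. \tag{5}$$
An observation tends to repeat the preceding wave with a shift of a quarter period. This carries the iterate along, as in stochastic Stokes drift (Jansons and Lythe, 1998).

### 4.3 A Register

In the setting of Theorem 3, suppose the rows of $P$ are not all equal. Choose a centered $\psi$ with $|\psi|\le1$ and $g=P\psi\not\equiv0$. Use (4) with $\sigma=q$, $\ell_k=\eta^{1/(1-h)}$, a small $\kappa>0$, and
$$v\big(\phi,(x,U)\big)=-U+g(x)\sin(\phi+U)-\kappa\,\psi(x)\cos\phi .$$
The first two terms record $g(x)$ in the phase of the iterate. The last term reads that phase at the next step.

### 4.4 Behavior of the Examples

**Proposition 1.** *Suppose $\gamma_t\ne1$ for all $t$, and consider one of the following:*

*(a) the staircase with $\sigma_{\mathrm E}<1$, either on the exact-copy chain with a schedule (2), or in the setting of Theorem 3(ii);*

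*(b) the wave, with a schedule (2) such that $\tau<1/3$;*

*(c) the register, in the setting of Theorem 3(ii).*

*The constants can be chosen so that Assumption 2 holds and, for a suitable $\theta_0$, with probability at least $1/2$ we have $\theta_t\ge c\eta_t^\sigma$ for all large $t$. If all $\gamma_t<1$, every sufficiently large $\theta_0$ is suitable. In the setting of Theorem 3(ii), the loss does not depend on the learning rates.*

**Proposition 2.** *Fix a schedule with $a<1$, and define $B_t$ as under R. There is a class under R that contains, for each large $T$, a stationary problem with $\theta^*=0$ and*
$$\max\{|\mathbb E\bar\theta_{2T}|,|\mathbb E\bar\theta_{3T}|\}\ge cB_T .$$

**Discussion.** For bounded batches, $\ell_k^h\asymp r_k$ in all three examples. Hence $|w(\theta,\xi)-w(0,\xi)|\le C|\theta|$, and the expected smoothness assumption of GWW holds. The wave even has no noise at the minimizer. The requirement in GWW that a constant batch be large relative to the dependence ($\mu_\nu>0$ in their notation) therefore cannot be dropped, even for one-dependent data.

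The lower bounds concern the method (1), and are not limits on all estimators. On the two copy chains, discarding one observation between batches removes the bias.

## 5 Conclusions and Future Work

On rapidly mixing streams, the need for growing mini-batches is governed by the regularity of the sample gradients. The classical exponent $1/2$ is sharp for finite chains whose consecutive states share a bit. For all other dependent finite ergodic chains the exponent is $1/3$. Theorems 1 and 2 give the worst-case bias below these exponents and the batch growth that makes it negligible.

**Open directions.** (a) A logarithmic gap remains in Theorem 1 under R at $h=1/3$, $\rho=0$. It does not affect Theorems 2 and 3. (b) Our constants depend on the dimension, and we have not optimized this dependence. (c) We do not know whether the factor $n_t^{-3/2}$ holds for every finite chain without an overlap.

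## A Proofs of the Upper Bounds

Take $\theta^*=0$. We write $\|\cdot\|_m$ for the $L^m$ norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\operatorname{Ent}$ for differential entropy. Let $\mathcal G_i$ be generated by the states and coins up to observation $i$, and put $\mathcal F_t=\mathcal G_{N_t}$.

Under R we may assume $h\le2/5$. Indeed, a bounded Hölder function is Hölder for every smaller exponent, and the claimed upper bounds are the same for all $h>1/3$.

Lemmas 1–3 are proved conditionally on $\mathcal F_{s_0}$, for an arbitrary $s_0\ge0$ and times $t>s\ge s_0$. Their expectations and information quantities refer to this conditional law. The constants do not depend on $s_0$ or on the conditioning.

### A.1 Preliminary Estimates

For $\gamma_t\le\mu/L^2$, Assumptions 1 and 2 give $\|\theta_t\|\le(1-\mu\gamma_t/2)\|\theta_{t-1}\|+G\gamma_t$. Hence $\|\theta_t\|\le C$ surely.

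Let $\varphi$ be bounded and centered. The Poisson solution $\sum_{j\ge0}P^j\varphi$ expresses its partial sums as a martingale with bounded increments plus a bounded remainder. As in Glynn and Ormoneit (2002), Azuma's inequality then gives, conditionally on $\mathcal G_i$,
$$\Big\|\sum_{j=1}^n\varphi(\xi_{i+j})\Big\|_{\psi_2}\le C\sqrt n\,\|\varphi\|_\infty. \tag{6}$$

Define
$$S_t(\theta)=\sum_{i=N_{t-1}+1}^{N_t}w(\theta,\xi_i),\qquad V_t(\theta,x)=\sum_{j=1}^{n_{t+1}}\big(P^jw(\theta,\cdot)\big)(x).$$
Then $\mathbb E[S_{t+1}(\theta)\mid\mathcal F_t]=V_t(\theta,\xi_{N_t})$. The functions $V_t$ are centered, bounded and $h$-Hölder, uniformly in $t$.

Conditionally on $\mathcal F_{t-1}$, for every $\theta$ and $r>0$,
$$\Big\|\sup_{\|\theta'-\theta\|\le r}\|S_t(\theta')-S_t(\theta)\|\Big\|_4\le C\sqrt{n_t}\,r^h. \tag{7}$$
To see this, chain along nets of mesh $2^{-j}r$ with at most $C2^{jd}$ points. By (6), level $j$ contributes at most $C\sqrt{n_t(j+1)}\,(2^{-j}r)^h$, which is summable.

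### A.2 Proof of Lemma 1

Write $Y_t=\theta_t+\ell Z$, $I_t=I_t(\ell)$ and $\ell_*=(\eta_s\sqrt{n_s})^{1/(1-h)}$. The bound on the iterates and data processing give
$$0\le I_t\le J_t:=I(\theta_t;Y_t)=\operatorname{Ent}(Y_t)-\operatorname{Ent}(\ell Z)\le C\log(e/\ell). \tag{8}$$
We first treat $\ell\ge\ell_*$, with $s<t\le2s$.

*Step 1: one update removes little entropy.* Put $\theta=\theta_{t-1}$ and
$$\Delta=-\gamma_t\nabla F(\theta)-\eta_tS_t(\theta),\qquad Y^u=\theta+u\Delta+\ell Z\quad(0\le u\le1).$$
Let $p_u$ be the density of $Y^u$ given $W_t$. It is a Gaussian mixture with bounded centers, so we may differentiate under the integral. Moreover $\nabla\log p_u(Y^u)=-\mathbb E[Z\mid Y^u,W_t]/\ell$. With $\bar\Delta=\mathbb E[\Delta\mid Y^u,W_t]$, and since $\mathbb E\langle\Delta,Z\rangle=0$,
$$\frac d{du}\operatorname{Ent}(Y^u\mid W_t)=-\mathbb E\langle\Delta,\nabla\log p_u(Y^u)\rangle=\frac1\ell\,\mathbb E\langle\bar\Delta-\Delta,Z\rangle .$$

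Let $(\theta',\Delta',Z')$ be a conditionally independent copy of $(\theta,\Delta,Z)$ given $(Y^u,W_t)$. Set $z=\|\Delta-\Delta'\|/\ell$ and $\zeta=\|Z-Z'\|$. The derivative above is at most $\sqrt d\,\|z\|_2$ in absolute value. Both copies give the same $Y^u$, so $\|\theta-\theta'\|/\ell\le z+\zeta$.

Define
$$K=\sup_{y\in\mathbb R^d}\frac{\eta_t\|S_t(y)-S_t(\theta)\|}{\ell\sqrt{1+\|y-\theta\|/\ell}} .$$
Applying (7) with radii $2^j\ell$ gives
$$\|K\|_4\le C\eta_s\sqrt{n_s}\,\ell^{h-1}\sum_{j\ge0}2^{j(h-1/2)}\le C(\ell_*/\ell)^{1-h}\le C.$$
By the definition of $K$, we have $z\le L\gamma_t(z+\zeta)+K\sqrt{1+z+\zeta}$. Using $L\gamma_t\le1/4$ and $K\sqrt z\le z/4+K^2$, we obtain
$$z\le2L\gamma_t\zeta+2K\sqrt{1+\zeta}+2K^2 .$$
Both $Z$ and $Z'$ are standard Gaussian, so $\zeta$ has bounded moments. Taking $L^2$ norms and integrating over $u$ yields
$$\big|\operatorname{Ent}(Y_t\mid W_t)-\operatorname{Ent}(Y_{t-1}\mid W_t)\big|\le C\big(\gamma_s+(\ell_*/\ell)^{1-h}\big). \tag{9}$$

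*Step 2: the chain forgets a fixed fraction.* The batch $W_t$ depends on $Y_{t-1}$ only through its first coin and state. This coin is independent of the past. If it equals $1$, the first state is independent of $Y_{t-1}$. If it equals $0$, the first state is obtained from $\xi_{N_{t-1}}$ through a Markov kernel. Therefore
$$I(Y_{t-1};W_t)\le(1-p)\,I(Y_{t-1};\xi_{N_{t-1}})\le(1-p)I_{t-1}. \tag{10}$$

*Step 3: entropy balance.* Since $I_t=\operatorname{Ent}(Y_t)-\operatorname{Ent}(Y_t\mid W_t)$, inequalities (9) and (10) give
$$I_t\le J_t-J_{t-1}+(1-p)I_{t-1}+C\big(\gamma_s+(\ell_*/\ell)^{1-h}\big).$$
Summing over $t$ and using $I_s\le J_s$, we find
$$p\sum_{t=s+1}^{s+M}I_t\le J_{s+M}+CM\big(\gamma_s+(\ell_*/\ell)^{1-h}\big).$$
Together with (8), this proves the lemma for $\ell\ge\ell_*$.

*Step 4: finer scales.* We have
$$I_t(\ell)=\operatorname{Ent}(\theta_t+\ell Z)-\operatorname{Ent}(\ell Z)-I(\theta_t;\theta_t+\ell Z\mid W_t).$$
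The first entropy is non-decreasing in $\ell$, and the conditional information is non-increasing. For $\ell<\ell_*$, it follows that $I_t(\ell)\le I_t(\ell_*)+d\log(\ell_*/\ell)$. The bound at $\ell_*$ completes the proof. ∎

### A.3 From Information to Bias

**Lemma 2.** *Under R, let $\varphi(y,\cdot)$ be centered with $|\varphi(y,x)|\le \bar\varphi(y)$. For $Y_t=\theta_t+\ell Z$,*
$$|\mathbb E\varphi(Y_t,\xi_{N_t})|\le C\|\bar\varphi(Y_t)\|_2\Big(\sqrt{I_t(\ell)/n_t}+\lambda^{t-s_0}\Big).$$

*Proof.* Number the observations of batch $t$ from $1$ to $n=n_t$, and let $m=\sum_{i\le n}R_i$. The refreshments cut the batch into an initial piece, possibly empty, and $m$ tours, each starting with a refreshment.

Condition on the past, the initial piece and $m$. The tour lengths are then uniform over the compositions of their total length into $m$ parts. Given the lengths, the tours are independent, with laws that depend only on their lengths. So the tours are exchangeable, and permuting them leaves $\theta_t$ unchanged.

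Let $\Xi(y,W_t)$ be the average of $\varphi(y,\cdot)$ over the last states of the tours. If $m=0$, let it be $\varphi(y,\xi_n)$. Exchangeability gives
$$\mathbb E\varphi(Y_t,\xi_n)=\mathbb E\,\Xi(Y_t,W_t),$$
and, for each fixed $y$,
$$|\mathbb E\,\Xi(y,W_t)|=|\mathbb E\varphi(y,\xi_n)|\le C\bar\varphi(y)\lambda^{t-s_0}.$$

Still for fixed $y$, the quantity $m\Xi$ differs by at most $2\bar\varphi(y)$ from
$$\sum_{i<n}(R_{i+1}-p)\varphi(y,\xi_i)+p\sum_{i<n}\varphi(y,\xi_i).$$
Azuma's inequality and (6) give $\|m\Xi\|_{\psi_2}\le C\sqrt n\,\bar\varphi(y)$. Also $|\Xi|\le\bar\varphi(y)$ and $\mathbb P(m<pn/2)\le e^{-pn/8}$. Hence $\|\Xi\|_{\psi_2}\le C\bar\varphi(y)/\sqrt n$.

By the Donsker-Varadhan inequality, a change of measure with relative entropy $D$ moves the mean of $\Xi$ by at most $C\|\Xi\|_{\psi_2}\sqrt D$. Apply this to the law of $W_t$ given $Y_t=y$. The average of $D$ over $y$ is $I_t(\ell)$, so Cauchy-Schwarz finishes the proof. ∎

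Under E, put $\tilde B_t=B_t$. Under R, put $\tilde B_t=B_t$ for $h<1/3$, $\tilde B_t=B_t\log t$ for $h=1/3$, and $\tilde B_t=0$ for $h>1/3$.

**Lemma 3.** *There are numbers $\Psi_t\ge0$ such that, for large $t$,*
$$\begin{aligned}
\|\mathbb EV_t(\theta_t,\xi_{N_t})\|&\le C(\Psi_t+\lambda^{t-s_0}),\\
|\mathbb E\langle\theta_t,V_t(\theta_t,\xi_{N_t})\rangle|&\le C\big(\sqrt{\delta_t}\,\Psi_t+\gamma_t+\lambda^{t-s_0}\big).
\end{aligned} \tag{11}$$
*For some $c_h>0$ depending only on $h$, all large $s$ and all $1\le M\le s$,*
$$\Big(\frac1M\sum_{t=s+1}^{s+M}\Psi_t^2\Big)^{1/2}\le C\Big(n_s\tilde B_s+\gamma_s^{c_h}\big(\sqrt{\eta_s}+M^{-1/2}\big)\Big). \tag{12}$$

*Proof.* Let $Q_\ell\varphi(\theta)=\mathbb E\varphi(\theta+\ell Z)$ denote Gaussian smoothing. The function $Q_\ell V_t$ is centered, bounded and $C\ell^{h-1}$-Lipschitz, and $\|V_t-Q_\ell V_t\|_\infty\le C\ell^h$. Fix a cutoff $\bar\ell\in[\eta_t/2,1]$.

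*The smooth part.* Let $\vartheta_i$ be obtained by stopping the sum in (1) at observation $i$. It is $\mathcal G_i$-measurable, and $\vartheta_{N_t}=\theta_t$. For a function $\varphi$ centered in $x$, telescope backwards and condition the $j$th difference on $\mathcal G_{N_t-j}$. Assumption E gives
$$|\mathbb E\varphi(\theta_t,\xi_{N_t})|\le C\!\!\sum_{0\le j<N_t-N_{s_0}}\!\!\lambda^j\,\mathbb E\|\varphi(\vartheta_{N_t-j},\cdot)-\varphi(\vartheta_{N_t-j-1},\cdot)\|_\infty+C\lambda^{t-s_0}\|\varphi(\theta_{s_0},\cdot)\|_\infty .$$
By (2), $\|\vartheta_{N_t-j}-\vartheta_{N_t-j-1}\|\le C(1+j)^{a+\rho}\eta_t$.

For a coordinate of $Q_{\bar\ell}V_t$, the sum is therefore at most $C\eta_t\bar\ell^{\,h-1}$. For $\varphi=\langle\theta,Q_{\bar\ell}V_t\rangle$, it is at most
$$C\eta_t\big(1+\bar\ell^{\,h-1}(\sqrt{\delta_t}+\eta_t)\big)\le C\big(\eta_t+\eta_t\bar\ell^{\,h-1}\sqrt{\delta_t}\big).$$
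Under E, take $\bar\ell=\eta_t$ and bound the remainder $V_t-Q_{\bar\ell}V_t$ by $C\eta_t^h$. This proves the lemma with $\Psi_t=\eta_t^h$.

*The rough part under R.* Let $\bar\ell=\bar\ell_t$ be the largest power of $2$ not exceeding $\gamma_t^{1/(1+h)}$. Sums over $\ell$ below run over powers of $2$. Summing the identity
$$Q_{\ell/2}-Q_\ell=Q_{\ell/2}(\mathrm{Id}-Q_\ell)-Q_\ell(\mathrm{Id}-Q_{\ell/2})$$
gives
$$V_t-Q_{\bar\ell}V_t=\sum_{\ell\le\bar\ell}Q_\ell\varphi_\ell,$$
where each $\varphi_\ell$ is centered and $\|\varphi_\ell\|_\infty\le C\ell^h$. Lemma 2 gives the first inequality in (11) with
$$\Psi_t=\eta_t\bar\ell_t^{\,h-1}+n_t^{-1/2}\sum_{\ell\le\bar\ell_t}\ell^h\sqrt{I_t(\ell)} .$$

For the second inequality, put $Y=\theta_t+\ell Z$ and $\hat\theta(Y)=\mathbb E[\theta_t\mid Y]$. Then $\|\hat\theta(Y)\|_2\le\sqrt{\delta_t}$ and $\|\theta_t-\hat\theta(Y)\|_2\le\ell\sqrt d$. Thus
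$$\mathbb E\langle\theta_t,Q_\ell\varphi_\ell(\theta_t,\xi_{N_t})\rangle=\mathbb E\langle\hat\theta(Y),\varphi_\ell(Y,\xi_{N_t})\rangle+O(\ell^{1+h}).$$
Lemma 2 applies to the main term. The errors sum to at most $C\bar\ell^{\,1+h}\le C\gamma_t$.

*Summation over scales.* We bound the root mean square of $\Psi_t$ by Minkowski's inequality and Lemma 1. The schedule changes by a bounded factor over the window, so we drop its time indices. There are three contributions.

First,
$$\eta\bar\ell^{\,h-1}\le C\eta^{2h/(1+h)}n^{-(1-h)/(1+h)} .$$
If $h\le1/3$, this is at most $C\eta^qn^{-1/2}\le CnB$. If $h>1/3$, it is at most $C\gamma^{c_h}\sqrt\eta$.

Second,
$$n^{-1/2}\sum_{\ell\le C\bar\ell}\ell^h\sqrt{\gamma+\log(e/\ell)/M}\le C\bar\ell^{\,h/2}\big(\sqrt\eta+M^{-1/2}\big).$$

The third contribution is
$$n^{-1/2}\sum_{\ell\le C\bar\ell}\ell^h\sqrt{\log\big(1+(\ell_*/\ell)^{1-h}\big)} .$$
Each summand is at most $\ell_*^{(1-h)/2}\ell^{(3h-1)/2}$, and the summands with $\ell\le\ell_*$ add up to at most $C\ell_*^h$.

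- For $h<1/3$, the contribution is at most $Cn^{-1/2}\ell_*^h=CnB$.
- For $h=1/3$, the same bound holds with an extra factor $\log s$.
- For $h>1/3$, it is at most $C\sqrt\eta\,\bar\ell^{\,(3h-1)/2}$.

This proves (12). ∎

### A.4 Proof of Theorem 1(i)

Take $s_0=0$. Expanding the square in (1) and using (6),
$$\delta_{t+1}\le(1-2\mu\gamma_{t+1}+2L^2\gamma_{t+1}^2)\delta_t-2\eta_{t+1}\mathbb E\langle\theta_t,V_t(\theta_t,\xi_{N_t})\rangle+C\gamma_{t+1}\eta_{t+1}.$$
For large $t$, (11) and Young's inequality give
$$\delta_{t+1}\le(1-\mu\gamma_{t+1})\delta_t+C\gamma_{t+1}\big(\eta_t+\Psi_t^2/n_t^2\big). \tag{13}$$

Cut time into consecutive windows $(s,s+M]$ with $M=\min\{s,\lceil1/\gamma_s\rceil\}\asymp1/\gamma_s$. By (12), the average of $\Psi_t^2/n_t^2$ over a window is at most $C(\tilde B_s^2+\eta_s)$. When (13) is iterated, the weights vary by a bounded factor within each window. The last, possibly incomplete, window is bounded by the full one. Consequently,
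$$\delta_T\le Ce^{-\mu\sum_{j\le T}\gamma_j}+C\sum_{t\le T}\gamma_te^{-\mu\sum_{t<j\le T}\gamma_j}(\eta_t+\tilde B_t^2)+C(\eta_T+\tilde B_T^2).$$

Apart from the exceptional logarithm, $\eta_t+\tilde B_t^2\asymp\eta_t+B_t^2\asymp t^{-r}$ for some $r\le1+\rho$. If $a<1$, the terms with $t\le T/2$ are $O(e^{-cT^{1-a}})$, and the remaining weights have a bounded sum. If $a=1$, the exponential weight is at most $C(t/T)^{r'}$ for some $r'>1+\rho$. In both cases $\delta_T\le C(\eta_T+\tilde B_T^2)$. ∎

### A.5 Proof of Efficiency in Theorem 2

Let $\rho>\rho^*$. For all $a<1$ close enough to $1$, the sequence $\tilde B_t\sqrt{N_t}$ decays polynomially and $(1-a)/2<ac_h$. Theorem 1 then gives $\delta_t\le C\eta_t$. From (1),
$$N_TH\bar\theta_T+\sum_{i\le N_T}w(0,\xi_i)=\sum_{t\le T}\frac{\theta_{t-1}-\theta_t}{\eta_t}+\sum_{t\le T}n_t\big(H\theta_{t-1}-\nabla F(\theta_{t-1})\big)-\sum_{t\le T}\big(S_t(\theta_{t-1})-S_t(0)\big).$$
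Since $\|H^{-1}\|\le1/\mu$, it suffices to show that the right side is $o(\sqrt{N_T})$ in $L^1$.

Summation by parts bounds the first sum by $C\eta_T^{-1/2}$. Assumption 1 bounds the second by $C\sum_{t\le T}\gamma_t\le CT^{1-a}$. Both bounds are $o(\sqrt{N_T})$.

The martingale part of the third sum has second moment at most $C\sum_{t\le T}n_t\eta_t^h=o(N_T)$, by (6). What remains is $\sum_{t<T}\beta_t$, where
$$\beta_t=V_t(\theta_t,\xi_{N_t})-V_t(0,\xi_{N_t}),\qquad\|\beta_t\|_2\le C\eta_t^{h/2}.$$

Consider times in $[T,2T]$, and put $\epsilon_T=n_T\tilde B_T+\gamma_T^{c_h}\sqrt{\eta_T}$. By Lemma 3 with $s_0=s$, the conditional mean of $\sum_{t=s+1}^{s+M}\beta_t$ given $\mathcal F_s$ has norm at most $C(M\epsilon_T+\sqrt M\gamma_T^{c_h}+1)$. Its $L^2$ norm is also at most $CM\eta_T^{h/2}$. Since $\min(1,y)\le\sqrt y$,
$$\Big\|\mathbb E\Big[\sum_{t=s+1}^{s+M}\beta_t\Bigm|\mathcal F_s\Big]\Big\|_2\le C\big(M\epsilon_T+\sqrt M\,T^{-c}\big). \tag{14}$$

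We now use the dyadic argument of Peligrad and Utev (2005). Take any subinterval of $(T,2T]$, and pad the sequence with zeros to a length $2^m\le2T$. For $0\le j\le m$, cut it into blocks of length $2^j$. Let $\Sigma_j$ be the sum, over these blocks, of the conditional mean of the block sum given the past of the block.

The difference $\sum\beta_t-\Sigma_0$ is a martingale sum with $L^2$ norm at most $CT^{1/2-c}$. Each $\Sigma_j-\Sigma_{j+1}$ is a sum of $2^{m-j-1}$ orthogonal terms, each bounded by (14) with $M=2^j$. Finally, (14) bounds $\Sigma_m$. Hence
$$\Big\|\sum\beta_t\Big\|_2\le C\big(T\epsilon_T+T^{1/2-c}\log T\big).$$
By the choice of $a$,
$$\frac{T\epsilon_T}{\sqrt{N_T}}\le C\big(\tilde B_T\sqrt{N_T}+T^{(1-a)/2-ac_h}\big)\longrightarrow0 .$$
Summing over dyadic ranges of time proves (3). ∎

### A.6 Proof of Theorem 3(i)

If the rows of $P$ are equal, then $V_t=0$, and the preceding proofs apply with $\Psi_t=\tilde B_t=0$. If there is an overlap and $h>1/2$, apply the results under E.

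Suppose there is no overlap. The stationary law of $(X_0,X_1)$ is then indecomposable, meaning that its bipartite support graph is connected. Ahlswede and Gács (1976) show that in this case there is $p>0$ with
$$\mathrm{KL}(\nu P\,\|\,\Pi)\le(1-p)\,\mathrm{KL}(\nu\,\|\,\Pi)\quad\text{for every law }\nu .$$
Take $W_t=\xi_t$, and apply this inequality to the law of $X_{t-1}$ given $Y_{t-1}$. We obtain
$$I(Y_{t-1};W_t)=I(Y_{t-1};X_t)\le(1-p)\Big(I(Y_{t-1};X_{t-1})+\mathrm{KL}(\operatorname{Law}X_{t-1}\,\|\,\Pi)\Big)\le(1-p)I_{t-1}+C\lambda^{t-s_0}.$$

This replaces (10). The extra term is summable, so Lemma 1 still holds. Since $n_t=1$, Lemma 2 holds with $\Xi=\varphi$ and needs no exchangeability. These were the only uses of refreshment, so the conclusions under R follow for $h>1/3$. ∎

## B Verification of the Examples

### B.1 Reduction to One Epoch

In every case $\sum\eta_t^2<\infty$, so epoch $k$ has at most $C\eta^{-2}$ steps. Say that barrier $k$ *fails* if the iterate starts the epoch at or above $r_k$ and falls below $r_{k+1}$ during it. We will show that, for large $k$ and uniformly in $\theta_0$,
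$$\mathbb P(\text{barrier }k\text{ fails})\le C\eta^{-4}\exp(-c\eta^{-c}). \tag{15}$$

Choose $k_0$ so that these bounds sum to at most $1/2$ over $k\ge k_0$. At the start of epoch $k_0$, the iterate equals $\theta_0\prod(1-\gamma_t)$ plus a term bounded independently of $\theta_0$. The product is nonzero. A large $|\theta_0|$ of the appropriate sign therefore puts the iterate above $r_{k_0}$ surely.

If no later barrier fails, then $\theta_t\ge r_{k+1}\ge c\eta_t^\sigma$ throughout each epoch $k\ge k_0$. To prove Proposition 1, it remains to check Assumption 2 and (15).

### B.2 The Staircase

Since $\sigma<1$, a large $k_1$ ensures that each ramp $[r_{k+1},r_{k+1}+\ell_k]$ lies in its zone, below $r_k$, and that $1\le u\le2$.

The ramps fully contained in an interval of length $y$ have $\ell_k\le y$, so their heights sum to at most $Cy^h$. At most two further ramps meet the interval, and each contributes at most $y^h$. Hence $u$ is $h$-Hölder. The noise is centered because $\Pi e=\Pi e'$.

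Put $e_t=e(\xi_{N_t})$. The batch sum telescopes, giving
$$\theta_t=(1-\gamma_t)\theta_{t-1}-\eta_tu(\theta_{t-1})(e_t-e_{t-1}).$$
Call $t$ a *flip* if $e_t\ne e_{t-1}$. There is $c_1>0$ such that $M$ given consecutive times contain fewer than $c_1M$ flips with probability at most $Ce^{-cM}$. For the exact-copy chain, this holds because flips are independent fair coins. For a general chain with $n_t=1$, it follows from (6) applied to the centered version of $|e-e'|$, whose stationary mean is positive by irreducibility.

Fix a large $k$, and write $r=r_{k+1}$. During the epoch,
$$\gamma_tr_k\le Cc_0\eta^{1+h}\le\eta/4 .$$
A step from above the ramp lands above $r+7\eta$. A step from inside it has length at most $3\eta$. If the barrier fails, there are thus times $t_1<t_2$ in the epoch such that the path stays in the ramp from $t_1$ to $t_2$, with $\theta_{t_1}\ge r+7\eta$ and $\theta_{t_2}\le r+3\eta$.

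Let $\Phi$ be a primitive of $1/u$. On the ramp, $\Phi'\in[1/2,1]$ and $\Phi''\ge\ell_k^{h-1}/4$. A flip moves the iterate by at least $\eta/4$. Taylor's formula gives, for $t_1<t\le t_2$,
$$\Phi(\theta_t)-\Phi(\theta_{t-1})\ge-\eta_t(e_t-e_{t-1})-Cc_0\eta^{1+h}+c\eta^{1+h}\mathbf 1\{t\text{ is a flip}\},$$
with $c,C$ independent of $c_0$.

Since $\eta_t$ is non-increasing, summation by parts gives $|\sum\eta_t(e_t-e_{t-1})|\le\eta$. Let $M=t_2-t_1$, and let $m$ be the number of flips. Summing the last display yields
$$-2\eta\ge-\eta-Cc_0\eta^{1+h}M+c\eta^{1+h}m .$$
For small $c_0$, this forces both $M\ge\eta^{-h}$ and $m<c_1M$. A union bound over $(t_1,t_2)$ proves (15). ∎

### B.3 The Travelling Wave

*Regularity.* Suppose $v$ is bounded and Lipschitz in $\phi$, and $\ell_k/r_k\to0$. The $k$th term of (4) is then bounded by $C\ell_k^h$ and is $C\ell_k^{h-1}$-Lipschitz. These terms are uniformly $h$-Hölder, and at most one is nonzero at any point. So Assumption 2 holds. For the wave, $\ell_k/r_k\asymp\eta n^2\to0$.

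*Drift.* Write $\ell=\ell_k$ and $A=\ell^h$. By (5),
$$\eta A\sqrt n/\ell=\varepsilon,\qquad A=\varepsilon^{-q}n^{3/2}\eta^\sigma. \tag{16}$$
Define $m_t=-\tfrac12A\sin(\theta_t/\ell+\omega_{N_t})$. Suppose $t$ is in the epoch and $\theta_{t-1}\in D_k$. Only the sine term of the first observation in the batch has a nonzero conditional mean. Therefore
$$\mathbb E[\theta_t\mid\mathcal F_{t-1}]=(1-\gamma_t)\theta_{t-1}+\eta_tm_{t-1}. \tag{17}$$

Put $\phi=\theta_{t-1}/\ell$, $\omega=\omega_{N_t}$ and $z=\eta_tA/\ell\le C\varepsilon$. Isolating the last cosine term of the batch, write
$$\theta_t/\ell=\phi+Y-z\cos(\phi+\omega).$$
The phase $\omega$ is independent of $(\mathcal F_{t-1},Y)$. By (6) and (16),
$$\mathbb E[Y^2\mid\mathcal F_{t-1}]\le2\gamma_t^2\theta_{t-1}^2/\ell^2+C\varepsilon^2 .$$
Taylor's formula, averaged over the four values of $\omega$, gives
$$\mathbb E_\omega\sin\big(\phi+\omega+Y-z\cos(\phi+\omega)\big)\le-\frac z2\cos Y+\frac{z^2}2 .$$
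Since $\cos Y\ge1-Y^2/2$, we obtain
$$\mathbb E[m_t\mid\mathcal F_{t-1}]\ge\frac{\eta_tA^2}{4\ell}\Big(1-C\varepsilon-\frac{\gamma_t^2\theta_{t-1}^2}{\ell^2}\Big), \tag{18}$$
with $C$ independent of $\varepsilon$ and $c_0$.

By (16), $\eta A^2/\ell=\varepsilon^{1-q}n\eta^\sigma$ and $\gamma_tr_k/\ell\le Cc_0$. Choose $\varepsilon$ small, and then $c_0$ small. Let $\tilde\theta_t=\theta_t+\eta_{t+1}m_t$ and $\Delta_t=\tilde\theta_t-\tilde\theta_{t-1}$. From (17) and (18),
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=-\gamma_t\theta_{t-1}+\eta_{t+1}\mathbb E[m_t\mid\mathcal F_{t-1}]\ge c\eta nr_k .$$
From (6) and $A\asymp n^{3/2}r_k$,
$$\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\le C\eta^2n^4r_k^2,\qquad|\Delta_t|\le C\eta n^{5/2}r_k .$$
Take $\Lambda=c_2/(\eta n^3r_k)$ with $c_2$ small. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ shows that $e^{-\Lambda\tilde\theta_t}$ is a supermartingale until the iterate leaves $D_k$ or the epoch ends.

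*Crossing.* For every $\theta\ge r_{k+1}$ we have $|w(\theta,\xi)|\le Cn^{3/2}\theta$. A step from there changes the iterate by a fraction at most $C\eta n^{5/2}=o(1)$. Also $|\tilde\theta_t-\theta_t|=o(r_k)$.

A failure therefore requires a passage inside $D_k$ from within $o(r_k)$ of its midpoint to an exit at its lower end. For each starting time, optional stopping bounds the probability of this by
$$e^{-c\Lambda r_k}\le\exp(-c\eta^{3\tau-1}).$$
Since $\tau<1/3$, a union bound proves (15). ∎

### B.4 The Register

The profile is centered, bounded and Lipschitz in $\phi$, and $\ell_k/r_k=\eta/c_0\to0$. So Assumption 2 holds as in Appendix B.3.

Consider first the ideal recursion $\phi_t=\phi_{t-1}-v(\phi_{t-1},\xi_t)$. The term $U_t-g(X_t)\sin(\phi_{t-1}+U_t)$ has conditional mean zero. Hence, from any initial state,
$$\mathbb E(\phi_M-\phi_0)=\kappa\sum_{t=0}^{M-1}\mathbb E[g(X_t)\cos\phi_t].$$

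For $t\ge1$, the angle $y=\phi_{t-1}+U_t$ is uniform modulo $2\pi$ given $X_t$. Moreover, $\phi_t$ differs from $y-g(X_t)\sin y$ by at most $\kappa$. The Bessel function
$$\mathcal J(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(y-z\sin y)\,dy=\frac z2-\frac{z^3}{16}+\cdots$$
satisfies $z\mathcal J(z)>0$ for $0<|z|\le1$. We can thus choose $\kappa=\frac12\Pi\big(g\,\mathcal J(g)\big)>0$. Then
$$\mathbb E[g(X_t)\cos\phi_t]\ge\mathbb E\big[g(X_t)\mathcal J(g(X_t))\big]-\kappa\ge\kappa-C\lambda^t .$$
Fix $M$ so that $\mathbb E(\phi_M-\phi_0)\ge2$ from every initial state.

Now let $\ell=\ell_k$, so that $\eta\ell^h=\ell$. During epoch $k$ and inside $D_k$, the process $\theta_t/\ell$ follows the ideal recursion with an error of at most $C(b-1)+c_0$ per step. Since $v$ is Lipschitz, we can choose $b$ close to $1$ and $c_0$ small so that the error accumulated over $M$ steps is at most $1$.

Each block of $M$ steps that starts farther than $CM\ell$ from the ends of $D_k$ then has conditional mean displacement at least $\ell$. Its absolute displacement is at most $CM\ell$. For a small constant $c_3$, the process $e^{-c_3\theta_t/\ell}$, observed every $M$ steps, is therefore a supermartingale. We stop it when the iterate comes within $CM\ell$ of an end of $D_k$, or when fewer than $M$ steps remain in the epoch.

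Steps from above $r_{k+1}$ have relative size $O(\eta)$. As for the wave, a failure requires a passage from near the midpoint of $D_k$ to its lower end. Along it, the stopped iterate drops by at least $cr_k-CM\ell$. For each starting time this has probability at most $e^{-cr_k/\ell}\le e^{-c/\eta}$. This proves (15) and completes the proof of Proposition 1. ∎

### B.5 Proof of Proposition 2

Use (5) with $\eta=\eta_T$ and $n=n_T$, and put $A=\ell^h$. Take $w(\theta,\xi)=Av(\theta/\ell,\xi)$ on the whole line, with $\theta_0=0$. Assumption 2 holds with a constant independent of $T$.

By (6),
$$\|\theta_t\|_2\le|1-\gamma_t|\,\|\theta_{t-1}\|_2+C\gamma_tAn_t^{-1/2}.$$
Since $a<1$, iteration gives $\|\theta_t\|_2\le CAn_t^{-1/2}$.

For $T\le t\le3T$, relations (17) and (18) now hold at every position, and $\mathbb E\gamma_t^2\theta_{t-1}^2/\ell^2\le C\varepsilon^2$. For small $\varepsilon$, it follows that $\mathbb Em_t\ge cn_TB_T$, and hence
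$$\mathbb E\theta_{t+1}\ge(1-\gamma_{t+1})\mathbb E\theta_t+c\gamma_{t+1}B_T .$$
The influence of $\mathbb E\theta_T$ after time $2T$ is $O(e^{-cT^{1-a}})$. So $\mathbb E\theta_t\ge cB_T$ for $2T\le t\le3T$, and
$$N_{3T}\,\mathbb E\bar\theta_{3T}-N_{2T}\,\mathbb E\bar\theta_{2T}\ge cN_TB_T .$$
The claim follows because $N_{3T}\asymp N_{2T}\asymp N_T$. ∎

### B.6 Proofs of the Lower Bounds in Theorems 1–3

Multiplying the loss by $\mu$ has the same effect as multiplying every $\gamma_t$ by $\mu$. We may therefore take $\mu=1$ and assume $\gamma_t\ne1$ for all $t$.

*Theorem 1(ii).* If $\sigma\ge1/2$, then $B_t^2\le C\eta_t$. Take $w(\theta,\xi)=\cos\omega$ on the noisy-copy chain. This noise is independent over time, and
$$\operatorname{Var}\theta_t=\frac12\sum_{s\le t}\gamma_s\eta_s\prod_{s<j\le t}(1-\gamma_j)^2\ge c\eta_t ,$$
by keeping the last $\lfloor c/\gamma_t\rfloor$ terms.

If $\sigma<1/2$, then $\eta_t\le CB_t^2$. Apply Proposition 1(a) under E and Proposition 1(b) under R. In the latter case, $3\tau/2<\sigma_{\mathrm R}<1/2$ gives the required $\tau<1/3$.

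*Theorem 2.* Let $\rho\le\rho^*$. Then $B_t\sqrt{N_t}\ge c$, and this quantity tends to infinity if $\rho<\rho^*$ or $a<1$.

Under E, we have $\eta_t=o(N_t^{-1/2})$, so $\sigma_{\mathrm E}<1$ and the staircase applies. Under R with $a=1$, we have $\rho<1/2$, so $\tau<1/3$ and the wave applies. In both cases, with probability at least $1/2$, $\bar\theta_t\ge cB_t$ for all large $t$. The partial sums of the scores are bounded for the staircase and zero for the wave. Thus (3) fails, and $\bar\delta_t\ge cB_t^2$.

Under R with $a<1$, use Proposition 2. The scores have mean zero, while $B_T\sqrt{N_T}\to\infty$. Both (3) and the uniform bound $\bar\delta_t=O(N_t^{-1})$ therefore fail.

*Theorem 3(ii).* Apply Proposition 1(a) if the chain has an overlap, and Proposition 1(c) otherwise. The proofs of (15) in these two cases hold for any initial state of the chain. ∎
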